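# The Complexity of the Partition Function of a Multi-Component Coulomb Gas on a Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how hard it is to evaluate the canonical partition function of a logarithmic Coulomb gas of $N$ positive integer charges on the unit circle. The charges are unbounded and part of the input, whose size is taken to be the total charge $M$. At $\beta=2$ exact evaluation is #P-hard, even when almost all the charge is carried by unit charges. Under the counting exponential time hypothesis it cannot be done in time $2^{o(N)}M^{O(1)}$, while a recursion does it in time $2^{O(N\log N)}M^{O(1)}$. For every rational $\beta>0$ and every $\epsilon>0$, approximating the partition function within a factor $\exp(M^{2-\epsilon})$ is NP-hard, even when all charges agree up to a factor $1+\epsilon$. The exponent 2 is optimal.

## 1 Introduction and Summary

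The partition function of equal charges repelling logarithmically on a circle is a ratio of gamma functions at every temperature [1, 2]. Much less is known for mixtures. Charges 1 and 2 form a solvable system at $\beta=1$ [3]. For arbitrary positive integer charges at $\beta=2$, Jokela, Järvinen and Keski-Vakkuri [4] expressed the canonical partition function $Z_{\rm C}$ through confluent Vandermonde and Toeplitz determinants. Later work wrote such partition functions as Berezin integrals [5, 6]. These formulas are exact, but they expand into very long signed sums. The authors of [4] point out that this limits them to a few multiply charged particles, and suggest that approximations might remove the limitation.

In this paper we show that the limitation belongs to the gas itself. The values of $Z_{\rm C}$ at $\beta=2$ can be used to count the perfect matchings of any bipartite graph. Hence no formula for $Z_{\rm C}$ can be evaluated in polynomial time unless the permanent can. Under a standard hypothesis the cost cannot be subexponential in the number of multiply charged particles, even when they are diluted by many unit charges. For gases without unit charges we match this bound up to a logarithm in the exponent. We also show that, at any fixed rational $\beta>0$, an estimate of $\log Z_{\rm C}$ that improves on the trivial error by a power of the total charge would solve an NP-complete problem. This holds already for nearly equal charges.

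To our knowledge no hardness result was known for this integral. In the closest results on Coulomb systems [7, 8], the input contains a set of sites, and the problem is encoded in their geometry. Here the particles move freely and the only input is the list of charges. Our ground state problem resembles the turbine balancing problem, which is NP-hard for a different interaction [9]. From complexity theory we borrow Valiant's use of interpolation [10], here in the form of Richardson extrapolation, and Garey and Johnson's encoding of matchings by sums of integers [11].

Our lower bounds concern the worst case and use charges that grow polynomially with the instance. They say nothing about a fixed finite set of species, or about the grand canonical ensemble.

Section 2 states the results. Section 3 treats the hardness of exact evaluation, section 4 the recursion, and section 5 approximation. Section 6 gives an example. Error estimates are collected in appendix A, and the dependence on the number of unit charges is worked out in appendix B.

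## 2 Setup

Place positive integer charges $q_1,\dots,q_N$ at the points $e^{it_1},\dots,e^{it_N}$. The Hamiltonian is
$$H=\sum_{i<j}q_iq_j\,\phi(t_j-t_i),\qquad \phi(t)=-\log|e^{it}-1| .$$
If $N_n$ particles have charge $n$, then
$$Z_{\rm C}=\frac{I(q)}{\prod_n N_n!},\qquad I(q)=\int\prod_{i=1}^N\frac{dt_i}{2\pi}\;e^{-\beta H}.$$
We write $M=\sum_iq_i$ for the total charge and $k=N-N_1$ for the number of multiply charged particles.

Charges are given in unary, so polynomial time means time $M^{O(1)}$. This convention makes the lower bounds stronger. At $\beta=2$ the number $I(q)$ is an integer not exceeding $2^{M^2}$, so the length of the answer is no obstacle.

The counting exponential time hypothesis, #ETH, says that for some $\delta>0$ no deterministic algorithm counts the solutions of 3-CNF formulas with $n$ variables in time $O(2^{\delta n})$.

**Theorem 1.** *Let $\beta=2$. Computing $Z_{\rm C}$ is #P-hard under polynomial-time Turing reductions. If #ETH holds, it cannot be done in time $2^{o(k)}M^{O(1)}$. Both statements hold for the class of gases with $N_1=0$. For each fixed integer $p\ge1$, they also hold for the class with $N_1\ge(M-N_1)^p$.*

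**Theorem 2.** *At $\beta=2$, $Z_{\rm C}$ can be computed in time $N^{O(N)}M^{O(1)}$.*

**Theorem 3.** *Fix a rational $\beta>0$ and $0<\epsilon\le1$. It is NP-hard to compute $\log Z_{\rm C}$, or the ground state energy $\min H$, with additive error at most $M^{2-\epsilon}$. This holds even for gases with $\max_iq_i\le(1+\epsilon)\min_iq_i$.*

Since $\phi$ has mean zero and $\phi\ge-\log2$, we have $0\le\log I(q)\le\beta M^2$. An error of order $M^2$ is therefore trivial to achieve.

We reduce from the following known problems.

* Counting the perfect matchings of a bipartite graph is #P-hard [10]. Under #ETH it cannot be done in time $2^{o(r)}$ for bipartite graphs with $2r$ vertices and $O(r)$ edges [12, Theorem 1.1].
* Given two lists of $m$ positive integers and $m$ positive integer targets, all in unary, it is NP-complete to decide whether the lists can be matched so that the $m$ sums are the targets [11, problem SP17].

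We also need the expansion of the energy around a regular $N$-gon of unit charges. On $(0,2\pi)$ we have $\phi'=-\frac12\cot\frac t2$ and $\phi''=1/(4\sin^2\frac t2)\ge\frac14$. The $N$-gon is a critical point, and the potential at each vertex is $-\log N$. Let $\mathsf V$ be the Hessian there, and put $\mathsf A_{ij}=\phi'(2\pi(j-i)/N)$, $\mathsf A_{ii}=0$. Both matrices are circulant and annihilate constants. For $1\le p<N$ we have the standard sums
$$\sum_{n=1}^{N-1}\frac{\sin^2(\pi pn/N)}{\sin^2(\pi n/N)}=p(N-p),\qquad\sum_{n=1}^{N-1}\cot\frac{\pi n}N\,\sin\frac{2\pi pn}N=N-2p .$$
They give the eigenvalues on the $p$th Fourier mode,
$$\mathsf V:\ \tfrac12p(N-p),\qquad\mathsf A:\ -\tfrac i2(N-2p).\tag{1}$$

## 3 $Z_{\rm C}$ and perfect matchings

In this section $\beta=2$. The reduction uses two limits. First, $m$ heavy charges freeze into a regular polygon and create $m$ identical wells. The remaining particles then distribute their charge equally among the wells. Second, we make the remaining charges large and nearly equal, so that all such distributions acquire the same weight and can be counted.

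Both limits are needed to exponential precision, although only charges of polynomial size are available. The following lemma provides this.

Fix a large absolute integer constant $c$, and let $P\ge2$. A family $F_\ell:\mathbb R^d\to[0,\infty)$, with $d\le P$ and indexed by the integers $\ell\ge P$ and by $\ell=\infty$, is called *$P$-regular* if it satisfies two conditions.

* **(R1)** $F_\ell(u)\le e^{P-|u|}$ for all $\ell$ and $u$.
* **(R2)** For every $U\ge P$ there is a continuous function $R(h,u)$ on $|h|\le U^{-c}$, $|u|\le U$, holomorphic in $h$, with $|R|\le U^c$ and $R(0,u)=0$, such that $F_\ell(u)=F_\infty(u)e^{R(1/\ell,u)}$ for $\ell\ge U^c$ and $|u|\le U$.

**Lemma 1.** *Let $f(\ell)=\sum_s\ell^{-p_s}\int F^s_\ell\,du+r(\ell)$. Suppose that the sum has at most $e^P$ terms, the families $F^s$ are $P$-regular, the $p_s$ are nonnegative integers, and $|r(\ell)|\le e^{P-\ell/P}$. Then for every integer $\nu\ge10P^2$, with $\ell_0=16(8\nu)^{2c}$,*
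$$\Big|f(\infty)-\sum_{j=1}^\nu\frac{(-1)^{\nu-j}j^\nu}{j!\,(\nu-j)!}\,f(j\ell_0)\Big|\le2^{-\nu},\qquad f(\infty):=\sum_{s:\,p_s=0}\int F^s_\infty\,du .$$

The proof is in appendix A. Thus $f(\infty)$ can be computed to $b$ binary places from polynomially many values $f(\ell)$, where $\ell$ and the required number of places are polynomial in $P$ and $b$.

**The wells.** Let $m\ge2$, and let $x_1,\dots,x_n\ge2$ be integers with sum $X=mB$, where $B$ is an integer. For a map $\gamma:\{1,\dots,n\}\to\{0,\dots,m-1\}$ put $S_g=\sum_{\gamma(i)=g}x_i$. Call $\gamma$ *balanced* if every $S_g$ equals $B$. Define
$$G(x_1,\dots,x_j)=\int_{\mathbb R^j}e^{-\sum_ix_iy_i^2}\prod_{i<i'}|y_i-y_{i'}|^{2x_ix_{i'}}\,dy,$$
$$Y(x)=\sum_{\gamma\text{ balanced}}\ \prod_{g=0}^{m-1}G\big((x_i)_{\gamma(i)=g}\big).$$

**Lemma 2.** *Given exact values of $Z_{\rm C}$, one can compute $Y(x)$ to $b$ binary places in time polynomial in $X$ and $b$. The gases used have $m+n$ particles, no unit charges, and total charge polynomial in $X$ and $b$.*

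*Proof.* Add $m$ particles of charge $L=\ell^2$. By rotation and permutation symmetry we may take their angles to be $0=s_0<\dots<s_{m-1}<2\pi$, at the price of a factor $(m-1)!$. Divide the circle into the arcs $[2\pi g/m,2\pi(g+1)/m)$, with midpoints $\bar t_g$, and let $\gamma(i)$ be the arc containing the charge $x_i$. Substitute
$$s_g=\frac{2\pi g}m+\frac{v_g}L,\qquad t_i=\bar t_{\gamma(i)}+\frac{2y_i}{m\ell},\qquad v_0=0,\quad|y_i|\le\frac{\pi\ell}2 .$$
Put $d_{ij}=|e^{it_i}-e^{it_j}|$ for particles in different arcs, and $d_{ij}=\frac{m\ell}2|e^{it_i}-e^{it_j}|$ for particles in the same arc. On the domain of integration define
$$F^\gamma_\ell(v,y)=\Big(m^{-m}\prod_{g<g'}|e^{is_g}-e^{is_{g'}}|^2\Big)^{L^2}\prod_i\Big(\frac12\prod_g|e^{it_i}-e^{is_g}|\Big)^{2Lx_i}\prod_{i<j}d_{ij}^{2x_ix_j},\tag{2}$$
and set $F^\gamma_\ell=0$ elsewhere.

The exponents $2x_ix_j$ of the pairs sharing an arc add up to $\sum_gS_g^2-\sum_ix_i^2$. Also $\sum_gS_g^2=mB^2+\sum_g(S_g-B)^2$. We obtain the exact identity
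$$\frac{I(L,\dots,L,x)}{\mathcal N_\ell}=\sum_\gamma\Big(\frac2{m\ell}\Big)^{\sum_g(S_g-B)^2}\int F^\gamma_\ell\,dv\,dy,\tag{3}$$
where
$$\mathcal N_\ell=\frac{(m-1)!\;m^{mL^2}\,4^{LX}}{(2\pi)^{m-1+n}L^{m-1}}\Big(\frac2{m\ell}\Big)^{n+mB^2-\sum_ix_i^2}.$$
Appendix A shows that $F^\gamma$ is $P$-regular with $P=X^{O(1)}$. The powers of $2/m\le1$ can be absorbed into $F^\gamma$. So Lemma 1 applies to (3), and only balanced maps contribute to the limit.

As $\ell\to\infty$, the first factor of (2) tends to $e^{-v^T\mathsf Vv}$, with $\mathsf V$ the Hessian of the $m$-gon. The $i$th factor of the second product tends to
$$\exp\Big(-x_iy_i^2+2x_i\sum_g\phi'\big(\bar t_{\gamma(i)}-2\pi g/m\big)v_g\Big).$$
For balanced $\gamma$ the terms linear in $v$ cancel, because $\sum_{g'}\phi'(\bar t_{g'}-2\pi g/m)=0$. Pairs in different arcs contribute $m^{mB^2}$ in total, and $d_{ij}\to|y_i-y_j|$ within an arc.

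By (1), a principal cofactor of $\mathsf V$ equals $\frac1m\prod_{p=1}^{m-1}\frac12p(m-p)$. Performing the Gaussian integral over $v$, we find that the limit of (3) is
$$\frac{\sqrt m\,(2\pi)^{(m-1)/2}}{(m-1)!}\;m^{mB^2}\,Y(x).$$
All the prefactors can be computed to the required precision in polynomial time. ∎

**Three particles in a well.** Consider charges $K+\xi_1$, $K+\xi_2$, $K+\xi_3$ with $\xi_1+\xi_2+\xi_3=0$. Let $G^<$ be the part of $G$ with $y_1<y_2<y_3$. For $\eta_1<\eta_2<\eta_3$ put
$$E(\alpha,\eta)=\sum_i\alpha_i\eta_i^2-2\sum_{i<j}\alpha_i\alpha_j\log(\eta_j-\eta_i).$$
At $\alpha=\mathbf 1=(1,1,1)$ the minimum is attained at $\eta^*=\sqrt{3/2}\,(-1,0,1)$ and equals $E^*=3-\log\frac{27}2$. At this point
$$\partial_{\alpha_1}E=\partial_{\alpha_3}E=\partial_{\alpha_2}E+\theta,\qquad\theta=\tfrac32-\log4>0 .$$
So the derivative of $E$ in the direction $\xi$ is $-\theta\xi_2$.

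Substitute $y=\sqrt K(\eta^*+u/K)$ and use $\sum_{i<j}(K+\xi_i)(K+\xi_j)=3K^2-|\xi|^2/2$. This gives
$$G^<=K^{3K^2-3/2-|\xi|^2/2}\;e^{-K^2E^*+K\theta\xi_2}\int F^\xi_K(u)\,du,\tag{4}$$
$$F^\xi_K(u)=\exp\Big(-K^2\Big[E\Big(\mathbf 1+\frac\xi K,\ \eta^*+\frac uK\Big)-E^*+\frac{\theta\xi_2}K\Big]\Big),\tag{5}$$
with $F_K^\xi=0$ outside the domain. In particular, (4) favors the orders with the largest charge in the middle.

The limit $-\log F^\xi_\infty$ is the quadratic Taylor term of $E$ in $(\xi,u)$, and it is positive definite in $u$. Integration over $u$ therefore leaves a constant times the exponential of a quadratic form in $\xi$. On the plane $\sum_i\xi_i=0$ every quadratic form is diagonal, since $2\xi_1\xi_2=\xi_3^2-\xi_1^2-\xi_2^2$ and likewise for the other pairs. Together with reflection symmetry this gives
$$\int F^\xi_\infty\,du=c_0\exp\big(-c_1(\xi_1^2+\xi_3^2)-c_2\xi_2^2\big).\tag{6}$$
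The Gaussian integral yields $c_0=(2\pi)^{3/2}/\sqrt{48}$, $c_1=\frac12\log6-\frac76$ and $c_2=\frac12\log\frac38+\frac5{24}$. The point of (6) is that it factorizes over the three particles.

**Encoding a graph.** Take a simple bipartite graph with both vertex classes numbered $1,\dots,r$, with $m\ge2$ edges and no isolated vertices. Put $\Lambda=20r^2$ and form $3m$ labeled numbers $\xi$ with sum zero:

* A left vertex $i$ of degree $d$ contributes $d$ numbers $-\Lambda-2i+\tau$. One has $\tau=1$ and the others have $\tau=0$.
* A right vertex $j$ of degree $d$ contributes $d$ numbers $-3\Lambda-2rj-\tau'$. One has $\tau'=1$ and the others have $\tau'=0$.
* An edge $(i,j)$ contributes $4\Lambda+2i+2rj$.

Each number is within $4r^2$ of its multiple of $\Lambda$. So a triple with sum zero contains one number of each kind, and parity forces $\tau=\tau'$. If the triple belongs to the vertices $i',j'$ and the edge $(i,j)$, then $(i-i')+r(j-j')=0$, whence $i=i'$ and $j=j'$.

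Consequently, in any partition into zero-sum triples the edges with $\tau=1$ form a perfect matching. Each perfect matching arises from $\prod_w(\deg w-1)!$ partitions, where $w$ runs over all vertices.

*Proof of Theorem 1.* Take $x_i=K+\xi_i$ and $B=3K$, with $K\ge2\sum_i|\xi_i|$. A map is balanced exactly when it puts a zero-sum triple in every well. The number of balanced maps is therefore
$$T=m!\,\prod_w(\deg w-1)!\cdot\#\{\text{perfect matchings}\}.$$
Define
$$f(K)=Y(x)\;K^{-m(3K^2-3/2)+\frac12\sum_i\xi_i^2}\,\exp\Big(mK^2E^*-K\theta\sum_{\rm edges}\xi_i\Big).$$
Split each factor $G$ in $Y(x)$ into its six orders and apply (4). This gives at most $6^mm^{3m}$ terms. Each involves the integral of a product of $m$ functions (5), and by appendix A these products are $P$-regular with $P=m^{O(1)}$.

The edge number is the only positive number in its triple. A term has coefficient 1 if all edge numbers are in the middle, and coefficient at most $e^{-\theta K}$ otherwise. After a polynomial increase of $P$, the terms of the second kind form an admissible remainder $r(K)$ in Lemma 1. By (6),
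$$f(\infty)=T\,(2c_0)^m\exp\Big(-c_1\sum_{\rm vertices}\xi_i^2-c_2\sum_{\rm edges}\xi_i^2\Big),\tag{7}$$
where the two sums run over all numbers contributed by vertices and by edges.

The factor multiplying $T$ is known, and it is at least $\exp(-m^{O(1)})$. Hence $m^{O(1)}$ binary places of $f(\infty)$ determine the integer $T$. Lemma 1 obtains them from values $f(K)$ with $K\le m^{O(1)}$, and Lemma 2 obtains those from values of $Z_{\rm C}$.

We have counted the perfect matchings in polynomial time, using gases with $N_1=0$, $k=4m$ and $M=m^{O(1)}$. This proves #P-hardness. For graphs with $m=O(r)$, an algorithm for $Z_{\rm C}$ with running time $2^{o(k)}M^{O(1)}$ would count perfect matchings in time $2^{o(r)}$, which #ETH excludes.

Finally, fix the multiply charged particles and let $Q$ be their total charge. By appendix B, $Z_{\rm C}$ is a polynomial of degree at most $Q^2$ in $N_1\ge0$. Its value at $N_1=0$ follows by interpolation from its values at $N_1=Q^p,\dots,Q^p+Q^2$. These gases have the same $k$ and polynomial total charge, so both lower bounds carry over to them. ∎

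## 4 Recursion method

We now prove Theorem 2. It is classical that integrals of difference products satisfy linear systems of factorial size [13]. What we need is a recursion whose denominators never vanish at our integer parameters.

Put $m_{ij}=2q_iq_j$ and $\Psi=\prod_{i<j}(z_i-z_j)^{m_{ij}}$. Consider exponent vectors
$$a=\sum_{i<j}\big[(m_{ij}-p_{ij})\,\mathbf e_i+p_{ij}\,\mathbf e_j\big],\qquad0\le p_{ij}\le q_iq_j .\tag{8}$$
On the circle, $|z_i-z_j|^2=-(z_i-z_j)^2/(z_iz_j)$. Hence $I(q)$ is the absolute value of the coefficient of $z^a$ in $\Psi$ when all $p_{ij}=q_iq_j$.

Let $y_{ij}=z_i/(z_i-z_j)$. For a forest $F$ on $\{1,\dots,N\}$ with arbitrarily directed edges, let $\langle F\rangle_a$ be the coefficient of $z^a$ in the polynomial $\Psi\prod_{(i\to j)\in F}y_{ij}$. We maintain a table of these integers for all $F$.

When all $p_{ij}=0$, $z^a$ is the lexicographically leading monomial of $\Psi$. Then $\langle F\rangle_a=1$ if every edge $i\to j$ has $i<j$, and $\langle F\rangle_a=0$ otherwise.

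Raising one $p_{ij}$ by one replaces $a$ by $a'=a+\mathbf e_s-\mathbf e_t$, with $s=j$ and $t=i$. To compute $\langle F\rangle_{a'}$, let $A\ni s$ be the set of vertices reachable from $s$ along directed edges of $F$. There are three cases.

1. Suppose $t\in A$. Let $F'$ be obtained by reversing the directed path from $s$ to $t$, and let $l$ be the length of this path. Since $y_{ij}z_j/z_i=-y_{ji}$,
$$\langle F\rangle_{a'}=(-1)^l\langle F'\rangle_a .$$

2. Suppose $t\notin A$ and some edge $e$ enters $A$ from outside. Since $y_{ji}=1-y_{ij}$,
$$\langle F\rangle_{a'}=\langle F\text{ without }e\rangle_{a'}-\langle F\text{ with }e\text{ reversed}\rangle_{a'} .$$

3. Otherwise $t\notin A$ and no edge joins $A$ to its complement. The operator $\sum_{i\in A}z_i\partial_{z_i}$ then annihilates $\prod_Fy_{ij}$. Applying it to $\Psi\prod_Fy_{ij}$ and taking the coefficient of $z^{a'}$ gives
$$\Big(\sum_{i\in A}a'_i-\sum_{i<j\text{ in }A}m_{ij}\Big)\langle F\rangle_{a'}=\sum_{i\in A,\;j\notin A}m_{ij}\,\langle F\cup\{i\to j\}\rangle_{a'} .$$
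By (8), $\sum_Aa_i\ge\sum_{i<j\text{ in }A}m_{ij}$. Also $\sum_Aa'_i=1+\sum_Aa_i$. So the bracket is at least 1.

In cases 2 and 3, every forest on the right has either a larger reachable set, or the same reachable set and fewer edges. We can thus fill the new table in order of decreasing $|A|$ and, for equal $|A|$, increasing number of edges.

There are at most $(2N+2)^N$ directed forests and at most $M^2$ steps. Each entry costs $O(N^2)$ arithmetic operations and has absolute value at most $2^{M^2}$. The final entry for the forest without edges is $\pm I(q)$. This proves Theorem 2. ∎

## 5 $Z_{\rm C}$ for nearly equal charges

Large and nearly equal charges $L+\xi_i$ sit close to a regular polygon. After the positions have relaxed, the offsets $\xi_i$ interact through a screened potential. We first compute this potential and then show that finding the best cyclic order is NP-hard.

Define
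$$J(n)=\frac12\int_0^1\frac{\rho^{N-1}(1-\rho^2)\,d\rho}{(1-\rho)^2+4\rho\sin^2(\pi n/N)},\qquad\mathcal U(\xi)=\sum_{i<j}J(j-i)\,\xi_i\xi_j,\tag{9}$$
$$H_0=-\Big(\frac{NL^2}2+L\sum_i\xi_i\Big)\log N-\frac12\Big(\sum_{p=1}^{N-1}\frac1p-2+\frac2N\Big)\sum_i\xi_i^2-\frac3{2N}\sum_{i<j}\xi_i\xi_j .$$
Note that $H_0$ does not depend on the order of the $\xi_i$.

**Lemma 3.** *Let $N\ge4$, $W=N+\sum_i|\xi_i|$ and $L\ge W^c$, with $c$ a large absolute constant. Consider the configurations in which the charges $L+\xi_1,\dots,L+\xi_N$ appear in this cyclic order. The minimum of $H$ over them is within 1 of $H_0+\mathcal U(\xi)$, and it is attained with all angular gaps at least $\pi/N$.*

*Proof.* After a rotation, write $t_i=2\pi i/N+u_i/L$ with $\sum_iu_i=0$. The allowed $u$ form a convex set on which $H$ is convex. For $|u|\le|\xi|+3$, Taylor expansion gives
$$H=-\Big(\frac{NL^2}2+L\sum_i\xi_i\Big)\log N+\sum_{i<j}\xi_i\xi_j\,\phi\Big(\frac{2\pi(j-i)}N\Big)+\xi^T\mathsf Au+\frac12u^T\mathsf Vu$$
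up to an error $W^{O(1)}/L\le1$. Here we used that the first three derivatives of $\phi$ are $O(N^3)$ at the relevant arguments.

By (1), the quadratic function $\xi^T\mathsf Au+\frac12u^T\mathsf Vu$ has its minimum at a point $u^*$ with $|u^*|\le|\xi|$. On the sphere $|u-u^*|=3$ it exceeds this minimum by at least $9/2$. By convexity, $H$ attains its minimum inside that sphere. This gives the claim about the gaps, and it shows that the two minima differ by at most 1.

The minimum of the quadratic function is $-\frac12\xi^T\mathsf C\xi$. The matrix $\mathsf C$ is circulant, annihilates constants, and has the eigenvalues
$$\frac{(N-2p)^2}{2p(N-p)}=\frac N2\Big(\frac1p+\frac1{N-p}\Big)-2,\qquad1\le p<N .$$
Its diagonal entries are $\sum_{p<N}1/p-2+2/N$. Its entries at distance $n\ne0$ are $\sum_{p<N}\cos(pt)/p+2/N$, where $t=2\pi n/N$. Since $\phi(t)=\sum_{p\ge1}\cos(pt)/p$ and $e^{iNt}=1$, the total coefficient of $\xi_i\xi_{i+n}$ is
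$$\sum_{p\ge N}\frac{\cos pt}p-\frac2N=\mathrm{Re}\int_0^1\frac{\rho^{N-1}\,d\rho}{1-\rho e^{it}}-\frac2N=J(n)-\frac3{2N}.$$
Collecting the terms gives $H_0+\mathcal U(\xi)$. ∎

The last identity expresses $J(n)$ as $\phi(t)$ plus a finite sum, so $J$ can be computed efficiently to any precision. From (9) and the concavity of the sine we get, for $1\le n\le n'\le N/2$,
$$0<J(n')\le J(n)\le(n'/n)^2J(n'),\qquad J(n)\le n^{-2}.\tag{10}$$
For each $N\ge4$, both $J(2)$ and $J(1)-J(2)$ are positive. The substitution $\rho=e^{-s/N}$ shows that
$$J(n)\to\int_0^\infty\frac{se^{-s}\,ds}{s^2+4\pi^2n^2}\qquad(N\to\infty),$$
and this limit is positive and strictly decreasing in $n$. Hence there is an absolute rational constant $0<\delta<1$ such that
$$J(2)\ge\delta,\qquad J(1)-J(2)\ge\delta\qquad\text{for all }N\ge4 .\tag{11}$$

*Proof of Theorem 3.* Start from an instance of the matching problem of section 2. Add the same constant, larger than twice every input number, to each entry of the second list and to each target. Then only a pair with one entry from each list can reach a target, and we may merge the lists. The question becomes whether $x_1,\dots,x_{2m}$ can be split into pairs with sums $e_1,\dots,e_m$.

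Multiply all these numbers by the least integer $D\ge4$ with $\delta(D-4)^2/2\ge8m+10$. We may assume $\sum_ix_i=\sum_ge_g=:X$, since otherwise the answer is no. Put
$$\Lambda=\lceil8X^2/\delta\rceil,\qquad\Sigma=m\Lambda+2X,\qquad N=m(\Sigma+2),\qquad\kappa=J(1)/J(2)\in(1,4].$$
Choose integers $0\le b_g\le e_g$ with $|b_g-e_g/\kappa|\le1$. The offsets consist of $m$ *hosts* $\Lambda+b_g$, $2m$ *guests* $-x_i$, and $N-3m$ zeros. Their absolute values add up to at most $\Sigma$.

*Step 1: each host binds two guests.* A pairing $\pi$ assigns two guests to each host. Write $-x'_g,-x''_g$ for the guests of host $g$, and $s_g=x'_g+x''_g$. If they occupy the two sites next to their host, the energy within these triples is
$$\mathcal U_\pi=\sum_g\big[-J(1)(\Lambda+b_g)s_g+J(2)x'_gx''_g\big]=\mathcal U_0+\frac{J(2)}2\sum_g(s_g-\kappa b_g)^2 .\tag{12}$$
Here $\mathcal U_0=-J(1)\Lambda X-\frac12J(2)\big(\sum_ix_i^2+\kappa^2\sum_gb_g^2\big)$ does not depend on $\pi$. We claim that the minimum of $\mathcal U$ over all cyclic orders satisfies
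$$\min_\pi\mathcal U_\pi\le\min\mathcal U\le\min_\pi\mathcal U_\pi+1 .\tag{13}$$

For the upper bound, space the triples evenly. Members of different triples are then at least $\Sigma$ sites apart. By (10), their total interaction is at most 1.

For the lower bound, take any order. Assign each guest $i$ to a nearest host $g(i)$, at cyclic distance $d_i$. If another host $g'$ is at distance $d$ from $g(i)$, then it is at distance at least $d/2$ from the guest. By (10), the coupling between the guest and $g'$ is at most $4J(d)$.

Now consider two hosts at distance $d$. The attraction of each to the guests assigned to the other is in total at most $4J(d)(\Lambda+X)X\le\Lambda^2J(d)$. This does not exceed the repulsion between the two hosts. Therefore
$$\mathcal U\ge-\sum_iJ(d_i)(\Lambda+b_{g(i)})\,x_i+(\text{guest–guest terms}),$$
and all guest–guest terms are positive.

If every $d_i=1$, each host is assigned exactly two guests, and $\mathcal U\ge\mathcal U_\pi$ for the resulting pairing. If some $d_i\ge2$, then (11) gives
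$$\mathcal U\ge-J(1)(\Lambda+X)X+\delta\Lambda\ge-J(1)\Lambda X+7X^2 .$$
This exceeds every $\mathcal U_\pi$, since $\mathcal U_\pi\le-J(1)\Lambda X+X^2$. So (13) holds.

*Step 2: the ground state energy decides the instance.* We have $|e_g-\kappa b_g|\le4$. If the instance has a solution, (12) gives $\min_\pi\mathcal U_\pi\le\mathcal U_0+8m$. If it has none, every pairing has $|s_g-e_g|\ge D$ for some $g$, and so $\min_\pi\mathcal U_\pi\ge\mathcal U_0+8m+10$.

Choose an integer $L\ge\max(W^c,3W/\epsilon)$ of polynomial size. The charges $L+\xi_i$ then agree up to a factor $1+\epsilon$. Let $H_*$ be their ground state energy, and put $\Theta=H_0+\mathcal U_0+8m+5$. By Lemma 3 and (13),
$$H_*\le\Theta-3\ \text{ if there is a solution},\qquad H_*\ge\Theta+3\ \text{ if there is none}.$$
The number $\Theta$ can be computed to within 1 in polynomial time. So it is NP-hard to compute $H_*$ to within 1.

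*Step 3: scaling.* Let $M_0$ be the total charge so far. Multiply every charge by $\lambda=M_0^{\lceil3/\epsilon\rceil}$. The new total charge $M=\lambda M_0$ is still polynomial, and the ground state energy becomes $\lambda^2H_*$.

Move each angle of a ground state by at most $1/(NM^2)$. The gaps remain at least $1/N$, so $|\phi'|\le N$ throughout, and the energy changes by at most 1. Hence
$$(\pi NM^2)^{-N}e^{-\beta(\lambda^2H_*+1)}\le I\le e^{-\beta\lambda^2H_*}.$$
Since $\prod_nN_n!\le N^N$, it follows that
$$\big|\log Z_{\rm C}+\beta\lambda^2H_*\big|\le\beta+N\log(\pi N^2M^2).$$
The right side is $o(\lambda^2)$ as $M_0\to\infty$, and $M^{2-\epsilon}\le\lambda^2/M_0$. By increasing $L$ we may assume that $M_0$ exceeds any given constant depending on $\beta$ and $\epsilon$. An estimate of $\log Z_{\rm C}$, or of $\lambda^2H_*$, with error $M^{2-\epsilon}$ then determines $H_*$ to within 1. ∎

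## 6 An example

Take the complete bipartite graph with $r=2$, so that $m=4$ and $\Lambda=80$ in section 3. The left vertices give $-81,-82,-83,-84$. The right vertices give $-244,-245,-248,-249$, and the edges give $326,328,330,332$. There are exactly two partitions into zero-sum triples, one for each perfect matching:
$$(-81,326,-245),\quad(-83,332,-249),\quad(-84,328,-244),\quad(-82,330,-248),$$
$$(-83,328,-245),\quad(-81,330,-249),\quad(-82,326,-244),\quad(-84,332,-248).$$
The two partitions have no triple in common, so their weights at finite $K$ are given by different integrals. However, they have the same set of middle entries and the same set of outer entries. By (6) their limiting weights agree. Extrapolating the partition functions of gases with 16 particles, first in $L$ and then in $K$, therefore returns $T=4!\cdot2$ through (7).

## A Error estimates

**Proof of Lemma 1.** Put $U=8\nu$ and $\mathcal A=e^{2P+1}(4\sqrt P)^P$. Note that $\int_{\mathbb R^d}e^{-|u|/2}du\le(4\sqrt d)^d$. By (R1), restricting all the integrals to $|u|\le U$ changes $f(\ell)$ by at most $\mathcal Ae^{-U/2}\le\mathcal A\,16^{-\nu}$. For $\ell\ge\ell_0$ the remainder $r(\ell)$ obeys the same bound.

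By (R2) and the Schwarz lemma, $|R^s(h,u)|\le1$ for $|h|\le U^{-2c}$. On this disc the function
$$g(h)=\sum_sh^{p_s}\int_{|u|\le U}F^s_\infty(u)\,e^{R^s(h,u)}\,du$$
is holomorphic and bounded by $\mathcal A$. Let $g_\nu$ be its Taylor polynomial of degree $\nu-1$. Cauchy's estimates give $|g-g_\nu|\le2\mathcal A\,16^{-\nu}$ for $|h|\le1/\ell_0$. Hence
$$|f(\ell)-g_\nu(1/\ell)|\le4\mathcal A\,16^{-\nu}\qquad(\ell_0\le\ell\le\infty).$$
The coefficients in the lemma are the Lagrange weights that recover $g_\nu(0)$ from the nodes $1/(j\ell_0)$. Their absolute values add up to at most $(2\nu)^\nu/\nu!\le(2e)^\nu$. The total error is thus at most $8\mathcal A(e/8)^\nu$, which is below $2^{-\nu}$ for $\nu\ge10P^2$. ∎

**Regularity of (2).** The regular polygon is a critical point, $\phi''\ge\frac14$, and $v_0=0$. So the first factor of (2) is at most
$$\exp\Big(-\frac14\sum_{g<g'}(v_g-v_{g'})^2\Big)\le e^{-|v|^2/4}.$$

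For the second product, fix $i$ and put $\vartheta=y_i/\ell$, $\sigma=|v|/L$ and $\rho_g=|e^{it_i}-e^{2\pi ig/m}|$. Then $\prod_g\rho_g=2\cos\vartheta$. Apart from a smallest one, all $\rho_g$ are at least $2/m$, and their product is at most $m$. Therefore
$$\prod_g|e^{it_i}-e^{is_g}|\le\prod_g(\rho_g+\sigma)\le e^{m^2\sigma/2}(2\cos\vartheta+m\sigma)\le2\,e^{-\vartheta^2/2+3m^2\sigma}.$$
The last step uses $\cos\vartheta\le e^{-\vartheta^2/2}$ and $e^{\vartheta^2/2}<4$ for $|\vartheta|\le\pi/2$. Finally, $d_{ij}\le2+2|y|$. Altogether
$$F^\gamma_\ell\le(2+2|y|)^{X^2}\exp\big(-\tfrac14|v|^2-|y|^2+6m^2X|v|\big).$$
This implies (R1) for $u=(v,y)$, with $P=X^{O(1)}$.

For (R2), take $|u|\le U$ and replace $1/\ell$ by a complex $h$ with $|h|\le U^{-3}$. Each angle stays within $U^{-2}\le1/(4m)$ of its limit, and distinct limits are at least $\pi/m$ apart. Thus the potential of each pair with distinct limits continues holomorphically in $h$ and is bounded by $U$. For real $h>0$ the point $u$ lies in the domain of integration.

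The logarithm of the first factor of (2) is $h^{-4}$ times a holomorphic function. That function vanishes to fourth order, because the displacements are $h^2v_g$ and the polygon is critical. The logarithm of each factor of the second product is $h^{-2}$ times a holomorphic function. That function vanishes to second order, because $\bar t_g$ is a critical point of $|e^{imt}-1|$. By the maximum principle, these logarithms are bounded by $U^{O(1)}$. For a pair in the same arc,
$$d_{ij}=|y_i-y_j|\,\frac{\sin w}w,\qquad w=\frac{h(y_i-y_j)}m,$$
and $\log(\sin w/w)$ is holomorphic and bounded. Adding these logarithms and subtracting their value at $h=0$ gives the function $R$ required in (R2).

**Regularity of (5).** For $K\ge2|\xi|$, the function $E(\mathbf 1+\xi/K,\cdot)$ is convex with Hessian at least the identity. At $\eta^*$ its value is $E^*-\theta\xi_2/K+O(|\xi|^2/K^2)$, and its gradient is $O(|\xi|/K)$. Hence, for an absolute constant $C$,
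$$F^\xi_K(u)\le\exp\big(C|\xi|^2+C|\xi||u|-\tfrac12|u|^2\big).$$
In section 3 we have $|\xi|=O(r^2)$ and $r\le m$. So a product of $m$ such functions, in separate variables, satisfies (R1) with $P=m^{O(1)}$.

The function $E$ is holomorphic in a fixed neighborhood of $(\mathbf 1,\eta^*)$, and the bracket in (5) vanishes to second order in $h=1/K$. For $|\xi|,|u|\le U$, the exponent in (5) is therefore holomorphic and bounded by $U^{O(1)}$ on $|h|\le U^{-2}$. The same holds for a sum of $m$ such exponents, which gives (R2).

## B Dependence on the number of unit charges

Fix charges $q_1,\dots,q_k\ge2$, with $k\ge1$ and sum $Q$, and add $N_1\ge0$ unit charges. We show that $Z_{\rm C}$ at $\beta=2$ is a polynomial in $N_1$ of degree at most $\sum_bq_b^2\le Q^2$. This was observed in computed cases in [14, eq. (30)].

We use the weighted form of Ehrhart's theorem [15]. If $\mathcal P$ is a polytope with integer vertices and $w$ is a polynomial, then the sum of $w$ over the integer points of $t\mathcal P$ is a polynomial in the integer $t\ge1$, of degree at most $\dim\mathcal P+\deg w$.

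By the confluent Vandermonde identity [4, appendix A], $e^{-2H}=|\det A|^2$, where $A$ has rows $n=0,\dots,M-1$. A particle of charge $q$ at $z$ contributes the columns $\binom nsz^n$, $0\le s<q$, up to irrelevant phases.

Let $A'$ consist of the $Q$ columns of the multiply charged particles. Expand $\det A$ along the remaining $N_1$ columns. Their maximal minors are orthogonal on the torus and have squared norm $N_1!$. By the Cauchy–Binet formula, integration over the unit charges gives $N_1!\det(A'^\dagger A')$.

Let column $a$ of $A'$ belong to particle $b(a)$ and have order $s(a)$. Expanding the last determinant and integrating over the remaining particles, we find
$$Z_{\rm C}\prod_{j\ge2}N_j!=\sum_{\Pi\in S_Q}(-1)^\Pi\sum_{n\in\mathbb Z^Q\cap(M-1)\mathcal P_\Pi}\ \prod_{a=1}^Q\binom{n_a}{s(a)}\binom{n_a}{s(\Pi(a))}.$$
Here $\mathcal P_\Pi$ is the set of $n\in[0,1]^Q$ satisfying
$$\sum_{a:\,b(a)=b}n_a=\sum_{a:\,b(\Pi(a))=b}n_a\qquad(b=1,\dots,k).$$
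These are the flow conservation conditions for the directed multigraph with arcs $b(a)\to b(\Pi(a))$. Its incidence matrix is totally unimodular, so $\mathcal P_\Pi$ has integer vertices.

The summand has degree $\sum_bq_b(q_b-1)$, and $\dim\mathcal P_\Pi\le Q$. Each inner sum is therefore a polynomial of degree at most $\sum_bq_b^2$ in $M-1=N_1+Q-1\ge1$, as claimed.
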